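\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem*{tarski}{Knaster--Tarski Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{I}_{\{#1\}}}

\title{Market Clearing Under Preference Uncertainty:\\
Gross Substitutes, Declined Offers, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{ho}. In a finite matching market where programs may randomize their last offer and students' choices satisfy gross substitutes, the cutoffs that clear the market in expectation form a nonempty complete lattice, whatever the information structure. I count declined offers instead of accepted ones. A cutoff clears the market exactly when each program's expected offers equal its seats plus its expected declined offers, capped at the number of students. Declined offers are monotone in every cutoff, so the Knaster--Tarski theorem applies to this equation as it stands. The proof uses neither continuity of demand nor obedience, and it allows any fixed correlation among the programs' lotteries.
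\end{abstract}

\section{Introduction}

A graduate program that wants ten students and expects fifteen refusals should make twenty-five offers. The difficulty is that the number of refusals depends on how many offers are made, both by the program and by its competitors. It also depends on what students learn about their preferences once the offers arrive.

\citet{ho} models this problem by letting each program admit students in priority order and randomize its last offer. The main theorem of that paper says that, for every information structure, the cutoffs that clear the market in expectation form a nonempty complete lattice. It appears as Proposition 4.1 for students who maximize posterior expected utility, and as Proposition B.1 for all obedient decision rules that satisfy gross substitutes.

This paper shows that the arithmetic in the opening sentence proves the theorem. Let $t$ be the number of students, $M_p$ the capacity of program $p$, $b_p$ its expected number of offers, and $R_p(b)$ its expected number of declined offers. Market clearing is the system
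\[
b_p=\min\{t,\;M_p+R_p(b)\}\qquad\text{for every program }p.
\]
Under gross substitutes, additional offers from any program, including $p$ itself, cannot reduce $R_p$. The right-hand side is therefore monotone in $b$, and the Knaster--Tarski theorem gives existence and the lattice structure together.

Ho also finishes with the Knaster--Tarski theorem, so the simplification lies in what comes before it. That proof shows that demand rises with a program's own cutoff and falls with the others. It then uses continuity and the intermediate value theorem to solve each program's clearing condition, selects the largest solution, and proves by contradiction that the selection is monotone. Here one observation about declined offers replaces all of these steps. No equation is solved and no selection is made.

The shorter argument also settles two details. The fixed points of Ho's operator can be a proper subset of the market-clearing cutoffs, so the lattice claim needs a further step on that route. In addition, Ho's main text and appendix randomize offers in ways that can produce different demands. The proof below reaches every market-clearing cutoff under either kind of randomization.

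\subsection{Related Literature}

Two strands of research bear on the proof. The first treats cutoffs as prices. \citet{al} prove existence, a lattice theorem, and a rural hospital theorem for market-clearing cutoffs with a continuum of students, and Ho adapts their arguments. For general systems with substitutes, \citet{tamir} obtains a solution of a complementarity problem as the least feasible point, and \citet{gsv} give conditions under which equilibrium prices form a sublattice.

The closest work in this strand is \citet{westkamp}, who studies t\^atonnement in a deterministic matching market. Cutoffs there are ranks, and an adjustment is called moderate if it is bounded by the school's latest imbalance between demand and supply. My operator adjusts by exactly the expected imbalance, subject to the cap $t$. It is thus an ex-ante version of the largest moderate adjustment, and I claim no priority for the adjustment rule.

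The second strand describes stable matchings as fixed points of monotone maps \citep{adachi,fleiner,hm}. The idea that substitutability means monotonicity of rejections, and that this is the property to feed into the theorem of \citet{tarski}, is taken from \citet{fleiner} and \citet{hm}. Their maps act on pairs of sets of contracts. \citet{ckk} develop a fixed-point approach for large economies. \citet{arnosti} obtains a lattice of stable outcomes with random admissions by composing three maps between function spaces; in that framework, several clearing cutoffs may represent one outcome. The contribution here is to observe that, in Ho's model, one number per program carries the whole rejection argument and yields exactly the set of clearing cutoffs.

Section 2 sets up the model. Section 3 describes students' decisions and gives an example. Section 4 states and discusses the results, and Section 5 concludes. Appendix A contains complete proofs, including a proof of the one fixed-point theorem used.

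\section{Model}

I follow the notation of \citet{ho}. The students are $S=\{s_1,\dots,s_t\}$ and the programs are $P=\{p_1,\dots,p_n\}$. Program $p$ has capacity $M_p\ge0$ and ranks the students strictly. The rank of $s_k$ at $p$ is $r_p(s_k)\in\{1,\dots,t\}$, with $1$ the best. Vectors are ordered coordinatewise, and \emph{monotone} means weakly increasing.

\subsection{Preference Uncertainty and Information Structure}

A state $\omega$ is drawn from a finite or countable set $\Omega$ according to a common prior $\psi$. Attending $p$ in state $\omega$ gives $s_k$ utility $u_k(p,\omega)$. She observes a realization $i_k$ from a finite set $I_k$, drawn with probability $\pi_k(i_k|\omega)$. The signal profile is $\pi=(\pi_k)_{1\le k\le t}$. Realizations of probability zero are discarded.

\subsection{Cutoff and Choice Set}

An \emph{ex-ante cutoff} is a vector $b\in X=[0,t]^n$, whose coordinate $b_p$ is the expected number of offers made by $p$. It is implemented by a \emph{lottery}: a random vector $e=(e_p)_{p\in P}$, independent of states and signals, with each $e_p$ uniform on $(0,1]$. The joint distribution of $e$ is arbitrary but does not vary with $b$. The random choice set of $s_k$ is
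\[
C_k(b)=\{p\in P:\ r_p(s_k)-1+e_p\le b_p\}.
\]
Thus $p$ admits its best $\lfloor b_p\rfloor$ students surely and the next one with probability $b_p-\lfloor b_p\rfloor$. In particular,
\begin{equation}\label{eq:offers}
\E\sum_{k}\ind{p\in C_k(b)}=b_p,
\qquad\text{and}\qquad
C_k(b)\subseteq C_k(b')\ \text{ for every $e$ whenever } b\le b'.
\end{equation}

Both of Ho's formulations are special cases. The \emph{independent lottery}, in which the $e_p$ are independent, gives the product distribution over deterministic cutoffs in Ho's Section 2.2. The \emph{common lottery}, in which all the $e_p$ are equal, gives the student points $(k,e)$ of Ho's Appendix B.

\section{Matching with Random Allocation}

\subsection{Decision Rule}

Once offers and signals are realized, a student $s_k$ with choice set $C$ accepts $p$ with probability $\sigma_k(C)(p|i_k,\omega)$. These probabilities are zero for $p\notin C$ and sum to one when $C$ is nonempty. A student without offers stays unmatched. The collection $\sigma=(\sigma_k)_{1\le k\le t}$ is a \emph{decision profile}.

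\begin{definition}
A decision profile $\sigma$ satisfies \emph{gross substitutes} if, for all $k$, $i_k$, and $\omega$,
\[
\sigma_k(C)(p|i_k,\omega)\ge\sigma_k(C')(p|i_k,\omega)
\qquad\text{whenever } p\in C\subseteq C'.
\]
\end{definition}

Ho's main text uses the \emph{naive} rule, under which each student takes the offer with the highest posterior expected utility and ties are assumed away. This rule satisfies gross substitutes, because the best program in $C'$ is also best in every subset that contains it. Ho's appendix allows any profile that satisfies gross substitutes and an obedience condition. I assume gross substitutes alone, which covers both cases.

\subsection{An Example}\label{sec:example}

Take two students, two programs with one seat each, and a single state. For $j=1,2$, student $s_j$ prefers $p_j$, and $p_j$ ranks $s_j$ first. Students follow the naive rule.

At $b=(3/2,1/2)$, student $s_1$ always attends $p_1$. Student $s_2$ attends $p_1$ exactly when she has an offer from $p_1$ and none from $p_2$, that is, when $e_{p_1}\le 1/2<e_{p_2}$. Expected enrollment at $p_1$ is therefore $5/4$ under the independent lottery and $1$ under the common lottery. The two formulations are not interchangeable, which is why I allow an arbitrary lottery.

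\section{Main Result}

\subsection{Market-Clearing}

Fix a lottery, a signal profile $\pi$, and a decision profile $\sigma$. Expectations are taken over the lottery, the state, and the signal realizations.

\begin{definition}
The \emph{demand} for program $p$ at $b\in X$ is
\[
D_p(b)=\E\sum_k\sigma_k(C_k(b))(p|i_k,\omega).
\]
The cutoff $b$ \emph{clears the market} if every program $p$ has $D_p(b)\le M_p$, and $D_p(b)=M_p$ whenever $b_p<t$. The set of such cutoffs is $MC(\pi,\sigma)$.
\end{definition}

\begin{proposition}\label{prop:main}
For every lottery, every signal profile $\pi$, and every decision profile $\sigma$ that satisfies gross substitutes, $MC(\pi,\sigma)$ is a nonempty complete lattice under the coordinatewise order.
\end{proposition}

The independent lottery with the naive rule gives Ho's Proposition 4.1. The common lottery gives Ho's Proposition B.1.

The proof, in Appendix \ref{app:main}, works with the expected number of declined offers and with the number of offers needed to make up for them:
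\begin{equation}\label{eq:T}
R_p(b)=b_p-D_p(b),\qquad T_p(b)=\min\{t,\;M_p+R_p(b)\}.
\end{equation}
When cutoffs rise, every existing offer remains in place and becomes weakly more likely to be declined, and new offers can only add refusals. Hence $T$ is monotone. The equation $T(b)=b$ is the market-clearing condition rearranged.

\subsection{Discussion}

The example of Section \ref{sec:example} shows how $T$ differs from Ho's operator. A program with $b_p<1$ cannot fill its seat, and when both cutoffs are at least $1$, each student attends her favorite program. Hence $MC(\pi,\sigma)=[1,2]^2$. Ho's operator moves each program to the largest cutoff that meets its own clearing condition, given the other cutoffs. It sends the whole square to $(2,2)$, so its lattice of fixed points is that single point. By contrast, $R_p(b)=b_p-1$ on the square, and $T$ fixes all of it.

Proposition \ref{prop:main} completes the proof of Ho's theorem. The lattice theorem of \citet{al} also identifies the lattice operations, and the same operator gives this sharper form in a few more lines.

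\begin{proposition}\label{prop:sub}
Under the assumptions of Proposition \ref{prop:main}, the coordinatewise infimum and supremum of any nonempty subset of $MC(\pi,\sigma)$ belong to $MC(\pi,\sigma)$. Moreover, each program has the same demand at all market-clearing cutoffs.
\end{proposition}

The only extra ingredient is a count of matched students, which I borrow from the rural hospital arguments of \citet{al} and \citet{ho}.

\section{Concluding Remark}

Ex-ante market clearing rests on two facts: a cutoff is an expected number of offers, and under gross substitutes more offers bring weakly more refusals. The second fact holds for each realization of the lottery, the state, and the signals, so it survives averaging. This explains why the theorem needs no restriction on what students learn or on how the programs' lotteries are correlated.

\appendix

\section{Omitted Proof}

The only outside result used is the following case of Theorem 1 of \citet{tarski}. Its standard proof is recalled in Appendix \ref{app:tarski}.

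\begin{tarski}
The fixed points of a monotone map $T:[0,t]^n\to[0,t]^n$ form a nonempty complete lattice under the coordinatewise order.
\end{tarski}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
Define $R$ and $T$ by \eqref{eq:T}. By \eqref{eq:offers},
\[
R_p(b)=\E\sum_k\ind{p\in C_k(b)}\bigl[1-\sigma_k(C_k(b))(p|i_k,\omega)\bigr].
\]
Each summand is nonnegative. It cannot fall when $C_k(b)$ grows: if $p\notin C_k(b)$ it starts at zero, and if $p\in C_k(b)$ this is gross substitutes. Choice sets grow with $b$, so $R_p$ is nonnegative and monotone. Thus $T$ is a monotone map from $X$ to itself. Moreover,
\begin{equation}\label{eq:gap}
T_p(b)-b_p=\min\{t-b_p,\;M_p-D_p(b)\},
\end{equation}
which is zero exactly when $D_p(b)\le M_p$, with equality if $b_p<t$. Hence $MC(\pi,\sigma)$ is the set of fixed points of $T$, and the Knaster--Tarski theorem applies.
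\end{proof}

\subsection{Proof of Proposition \ref{prop:sub}}

\begin{proof}
Let $x$ and $y$ be the coordinatewise infimum and supremum of a nonempty set $A\subseteq MC(\pi,\sigma)$. Every $a\in A$ satisfies $T(x)\le T(a)=a\le T(y)$, so $T(x)\le x$ and $y\le T(y)$. By \eqref{eq:gap},
\begin{equation}\label{eq:squeeze}
D_p(y)\le M_p\ \text{ for all } p,
\qquad
D_p(x)\ge M_p\ \text{ whenever } x_p<t.
\end{equation}
If instead $x_p=t$, then $y_p=t$ and $D_p(x)=t-R_p(x)\ge t-R_p(y)=D_p(y)$. In either case, $D_p(x)\ge D_p(y)$.

The sum $\sum_pD_p(b)$ is the expected number of students with a nonempty choice set, which is monotone in $b$. Since $x\le y$, it follows that $D_p(x)=D_p(y)$ for every $p$. By \eqref{eq:squeeze}, this common value is at most $M_p$. It equals $M_p$ if $x_p<t$, and in particular if $y_p<t$. So $x$ and $y$ clear the market.

Finally, let $b^*$ be the greatest element of $MC(\pi,\sigma)$. For any $b\in MC(\pi,\sigma)$, the choice $A=\{b,b^*\}$ gives $D_p(b)=D_p(b^*)$ for every $p$.
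\end{proof}

\subsection{Proof of the Knaster--Tarski Theorem}\label{app:tarski}

\begin{proof}
Let $A$ be a possibly empty set of fixed points, and put
\[
L=\{b\in[0,t]^n:\ b\le T(b),\text{ and } b\le a\text{ for all } a\in A\}.
\]
This set contains $0$. Let $c$ be its coordinatewise supremum. Every $b\in L$ satisfies $b\le T(b)\le T(c)$, so $c\le T(c)$, and hence $T(c)\le T(T(c))$. Every $a\in A$ satisfies $c\le a$, and hence $T(c)\le a$. Thus $T(c)\in L$, which forces $T(c)=c$.

Every fixed point that is a lower bound of $A$ lies in $L$, so $c$ is the infimum of $A$ among the fixed points. Taking $A=\emptyset$ gives a greatest fixed point. The supremum of any set of fixed points is then the infimum of the fixed points that bound it from above.
\end{proof}

\end{document}
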